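# The Price of Dual Sparsity in Kernel Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a Fisher ratio can be guaranteed when the weight vector of Kernel Fisher Discriminant Analysis (KFDA) must be a combination of $k$ training examples. Suppose that the data lie in the unit ball of the feature space, and that some unit direction has class means $2\gamma$ apart and within-class standard deviation $\sigma$. For every $k\ge2$ and every ridge parameter we give an explicit guarantee, which is met by Matching Pursuit KFDA (MPKFDA) with a new selection rule. We construct samples on which no choice of $k$ examples exceeds this guarantee by more than a factor that tends to 1 as $\gamma,\sigma\to0$. When the ridge parameter is at least $1/(k-1)$, the Gaussian kernel provides such samples. For balanced, centred data with small $\gamma,\sigma$ and no ridge, we show that the worst-case number of examples needed by the original MPKFDA is, up to constants, the square of the optimal number.

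## 1 INTRODUCTION

Kernel Fisher Discriminant Analysis (KFDA) [Mika et al., 1999] seeks a direction in feature space along which the class means are far apart relative to the spread of the classes. Its solution generally involves every training example. Diethe et al. [2009] proposed Matching Pursuit Kernel Fisher Discriminant Analysis (MPKFDA), which greedily picks $k$ examples, here called *centres*, and trains the discriminant in their span. They bounded its error using the projected class means and variances. When the two variances agree, the leading term of their bound is at best $1/(1+J)$, where $J$ is the Fisher ratio.

Such a bound is useful only if the centres retain a large Fisher ratio. We ask how much can always be retained, and how close MPKFDA comes to this.

The answer is simplest without regularisation. Suppose that the data lie in the unit ball, and that some unit direction has class means $2\gamma$ apart and average class variance $\sigma^2$. For a target ratio $0<T<\gamma^2/\sigma^2$, put

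$$k_*=\max_{0\le a\le T}\frac{\sqrt{(T-a)(1+a)}}{2(\gamma-\sigma\sqrt a)^2}.\tag{1}$$

We prove that $\lceil k_*\rceil+1$ centres always reach ratio $T$. As $\gamma,\sigma\to0$, there are samples that require $(1-o(1))k_*$ centres, however these are chosen. In particular, the cost of retaining a fraction $1-\epsilon$ of a finite Fisher ratio grows as $\epsilon^{-3/2}$. The main theorem gives the corresponding law, with its sharp leading constant, for every ridge parameter. On balanced, centred samples with small $\gamma,\sigma$, the worst-case requirement of MPKFDA lies between $0.4k_*^2$ and $\lceil16k_*^2\rceil$ centres. Its sparsity can therefore be improved quadratically, and no further.

Previous work on the number of centres mostly concerns orders of magnitude. Bach [2013], El Alaoui and Mahoney [2015] and Rudi et al. [2015] give sufficient numbers for ridge regression, up to constants and logarithms, and Cesa-Bianchi et al. [2015] prove lower bounds for low rank methods. Cotter et al. [2013] determine the optimal sparsity of Support Vector Machines up to a constant factor. Neumayer and Ullrich [2026] obtain a sharp constant for a different quantity, the sampling width in the uniform norm.

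The closest work in technique concerns volume sampling, which is due to Deshpande et al. [2006], as is the use of a shifted simplex in lower bounds. We follow the derandomisation of Deshpande and Rademacher [2010]. Formulae for the expected residual, and its resemblance to ridge regularisation, appear in Belhadji et al. [2020], Dereziński et al. [2020] and Fanuel et al. [2021]. Guruswami and Sinop [2012] bound the ratio of symmetric polynomials that we need. In our unregularised setting their inequality gives $1/k^2$, whereas the exact value is $1/(4k(k-1))$. Our contributions are this exact value and its regularised form, the resulting law for the Fisher ratio, and the matching examples.

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 proves the main theorem. Section 5 gives the examples for the Gaussian kernel and for MPKFDA, and Section 6 concludes.

## 2 PRELIMINARIES

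A sample consists of feature vectors $\mathbf x_1,\dots,\mathbf x_m$ with $\|\mathbf x_i\|\le1$ and labels $y_i\in\{-1,1\}$. Its kernel matrix is $\mathbf K$, and $'$ denotes the transpose. The classes have sizes $m^\pm\ge1$, means $\hat\mu^\pm$ and covariances $\hat\Sigma^\pm$. The sample is **balanced** if $m^+=m^-$. We write $\hat{\mathbb E}$ for the average with weights $\pi_i=1/(2m^{y_i})$, and set

$$\bar{\mathbf x}=\hat{\mathbb E}[\mathbf x],\qquad \boldsymbol\delta=\tfrac12(\hat\mu^+-\hat\mu^-),\qquad \Sigma=\tfrac12(\hat\Sigma^++\hat\Sigma^-).$$

For $\lambda\ge0$ the **Fisher ratio** is

$$J_\lambda(\mathbf w)=\frac{(\mathbf w'\boldsymbol\delta)^2}{\mathbf w'\Sigma\mathbf w+\lambda\|\mathbf w\|^2}\in[0,\infty],$$

with $0/0=0$. For an index set $\mathbf i$, let $J_\lambda(\mathbf i)$ be its maximum over the span of $\{\mathbf x_i:i\in\mathbf i\}$. Given $\gamma>0$ and $\sigma\ge0$, a sample is **$(\gamma,\sigma)$-separated** if some $\mathbf w$ satisfies

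$$\|\mathbf w\|\le1,\qquad \mathbf w'\boldsymbol\delta\ge\gamma,\qquad \mathbf w'\Sigma\mathbf w\le\sigma^2.$$

We use the classical link with least squares. Let

$$L(\mathbf w)=\hat{\mathbb E}\big[(y-\mathbf w'(\mathbf x-\bar{\mathbf x}))^2\big]+\lambda\|\mathbf w\|^2=(1-\mathbf w'\boldsymbol\delta)^2+\mathbf w'\Sigma\mathbf w+\lambda\|\mathbf w\|^2,$$

and let $q(\mathbf i)$ be the minimum of $L$ over the same span. Optimising the scale of $\mathbf w$ gives

$$q(\mathbf i)=\frac1{1+J_\lambda(\mathbf i)}.\tag{2}$$

Let $\mathbf Z$ have rows $\sqrt{\pi_i}(\mathbf x_i-\bar{\mathbf x})'$, and let $\tilde{\mathbf y}$ be the unit vector with entries $\sqrt{\pi_i}y_i$. Then $\mathbf Z'\tilde{\mathbf y}=\boldsymbol\delta$ and $\mathbf Z'\mathbf Z=\Sigma+\boldsymbol\delta\boldsymbol\delta'\preceq\hat{\mathbb E}[\mathbf x\mathbf x']$. Define

$$\mathbf N=\begin{pmatrix}\mathbf Z\\ \sqrt\lambda\,\mathbf I\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}\tilde{\mathbf y}\\ \mathbf 0\end{pmatrix},\qquad \mathbf A[:,i]=\sqrt{\pi_i}\,\mathbf N\mathbf x_i.$$

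Since $L(\mathbf w)=\|\mathbf b-\mathbf N\mathbf w\|^2$, the number $q(\mathbf i)$ is the squared distance from $\mathbf b$ to the span of the columns $\mathbf A[:,\mathbf i]$.

Our results are expressed through the following function, defined for $t>0$:

$$\Phi_{\lambda,t}(\gamma,\sigma)=\min_{a\ge0}\left\{a+\frac{g^4}{\lambda g^2+t(1+a)}\right\},\qquad g=\max(\gamma-\sigma\sqrt a,0).\tag{3}$$

Every minimiser has $g>0$. Indeed, if $\sigma>0$ and $a_0=\gamma^2/\sigma^2$, the objective equals $a$ for $a\ge a_0$, and equals $a+O((a_0-a)^4)$ just below $a_0$.

The number of centres enters through

$$t_k(\lambda)=\sup_{d\in\mathbb N,\ d\ge k}t_{k,d},\qquad t_{k,d}=\frac{(d-k+1)(1+\lambda d)}{kd^2}.\tag{4}$$

For $k\ge2$ we have $t_k(0)=1/(4k(k-1))$, attained at $d=2k-2$. If $\lambda\ge1/(k-1)$, then $t_k(\lambda)=\lambda/k$, approached as $d\to\infty$.

We write $e_l(\nu)$ for the $l$th elementary symmetric polynomial of a list $\nu$, with $e_0=1$ and $e_{-1}=0$. The list with the entries indexed by $H$ removed is $\nu_{-H}$. Unit coordinate vectors are $\mathbf e_i$, and $\mathrm{vol}^2(\mathbf F)=\det(\mathbf F'\mathbf F)$.

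## 3 ALGORITHM

MPKFDA alternates between selecting a column and deflating the matrix by it. We keep this structure and change the selection rule. With $l$ further selections still to come, a column is scored by the residual to be expected if those selections were made by volume sampling.

Let $\nu$ list the eigenvalues of $\mathbf A\mathbf A'$. Writing $\mathbf b$ and $\boldsymbol\tau=\mathbf A[:,i]$ in an orthonormal eigenbasis, the score is

$$\rho_i=\frac{\sum_{j<h}(\tau_jb_h-\tau_hb_j)^2\,e_l(\nu_{-\{j,h\}})}{\sum_j\tau_j^2\,e_l(\nu_{-\{j\}})}.\tag{5}$$

For $l=0$ this is the squared residual after one greedy step.

---

**Algorithm 1** Look-ahead MPKFDA

**Input:** sample, sparsity parameter $k$, ridge parameter $\lambda$.

1. Form $\mathbf A$ and $\mathbf b$, and set $\mathbf i=()$.
2. For $l=\min(k,\operatorname{rank}\mathbf A)-1$ down to $0$:
   - append to $\mathbf i$ the index of a non-zero column $\boldsymbol\tau$ of the current $\mathbf A$ that minimises (5);
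   - multiply $\mathbf A$ and $\mathbf b$ on the left by $\mathbf I-\boldsymbol\tau\boldsymbol\tau'/\boldsymbol\tau'\boldsymbol\tau$.
3. Minimise $L$ over the span of the selected examples.

**Output:** the set $\mathbf i$ and the minimiser $\mathbf w$.

---

Factorising $\mathbf K$ gives feature vectors of dimension at most $m$. The coefficients in (5) are found by dividing $\prod_j(1+\nu_jz)$ by one or two of its factors. Each iteration therefore takes one eigendecomposition and $O(m^3)$ further arithmetic operations.

## 4 WORST-CASE ANALYSIS

### 4.1 PRELIMINARIES

We need four lemmas. The first is a standard volume sampling calculation.

**Lemma 4.1.** *Let $\mathbf F$ have $f$ columns, written in an orthonormal eigenbasis of $\mathbf A\mathbf A'$. Then*

$$\sum_{|\mathbf i|=l}\mathrm{vol}^2(\mathbf F,\mathbf A[:,\mathbf i])=\sum_{|H|=f}\det(\mathbf F[H,:])^2\,e_l(\nu_{-H}).$$

*Proof.* Let $\mathbf P$ project onto the orthogonal complement of the columns of $\mathbf F$. The left side is $\mathrm{vol}^2(\mathbf F)$ times the sum of the principal $l\times l$ minors of $\mathbf A'\mathbf P\mathbf A$. That sum is $e_l$ of the eigenvalues of $\mathbf P\mathbf A\mathbf A'\mathbf P$, so it depends on $\mathbf A$ only through $\mathbf A\mathbf A'$.

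We may therefore replace $\mathbf A$ by $\mathrm{diag}(\sqrt\nu)$. By the Cauchy–Binet formula, the term indexed by $\mathbf i$ becomes $\prod_{j\in\mathbf i}\nu_j\sum_{H\cap\mathbf i=\emptyset}\det(\mathbf F[H,:])^2$. Summing over $\mathbf i$ gives the claim. $\square$

The second lemma identifies the worst spectrum.

**Lemma 4.2.** *Let $k\ge2$ and $\nu_j=s_j(s_j+\lambda)$, where $s_1,\dots,s_n\ge0$ and $\sum_js_j\le1$. Then $e_k(\nu)\le t_k(\lambda)\,e_{k-1}(\nu)$.*

*Proof.* Put $t=t_k(\lambda)$. Suppose that $F=e_k(\nu)-te_{k-1}(\nu)$ has a positive maximum over the admissible $s$, and take a maximiser.

Assume first that it has two unequal positive entries, say $s_1$ and $s_2$. With $f_j=e_j(\nu_{-\{1,2\}})-te_{j-1}(\nu_{-\{1,2\}})$ we have

$$F=f_k+(\nu_1+\nu_2)f_{k-1}+\nu_1\nu_2f_{k-2}.$$

Newton's inequalities give $e_{j-1}^2\ge e_je_{j-2}$, so $f_j>0$ implies $f_{j-1}>0$ for $j\ge1$. Since $F>0$, it follows that $f_{k-2}>0$.

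Now fix $S=s_1+s_2$ and vary $P=s_1s_2$. We have

$$\nu_1+\nu_2=S^2+\lambda S-2P,\qquad \nu_1\nu_2=P(P+\lambda S+\lambda^2).$$

Thus $F$ is strictly convex in $P$. It cannot be maximal at an interior point of $[0,S^2/4]$, which is a contradiction.

The maximiser therefore has $d$ positive entries with a common value $s\le1/d$. As $F>0$, we have $d\ge k$. But then

$$\frac{e_k(\nu)}{e_{k-1}(\nu)}=\frac{d-k+1}{k}\,s(s+\lambda)\le t_{k,d}\le t,$$

which contradicts $F>0$. $\square$

The third lemma converts a penalised residual into a Fisher ratio.

**Lemma 4.3.** *For every $(\gamma,\sigma)$-separated sample and every $t>0$,*

$$Q_t:=\min_{\boldsymbol\alpha}\big\{\|\mathbf b-\mathbf A\boldsymbol\alpha\|^2+t\|\boldsymbol\alpha\|^2\big\}=\mathbf b'(\mathbf I+\mathbf A\mathbf A'/t)^{-1}\mathbf b\le\frac1{1+\Phi_{\lambda,t}(\gamma,\sigma)}.$$

*Proof.* The equality is the usual formula for ridge regression. Let $\mathbf v=Q_t^{-1}(\mathbf I+\mathbf A\mathbf A'/t)^{-1}\mathbf b$, and split it as $(\mathbf r,\mathbf z)$ according to the blocks of $\mathbf N$. Then $\mathbf r'\tilde{\mathbf y}=\mathbf v'\mathbf b=1$. Since $\mathbf A\mathbf A'=\mathbf N\hat{\mathbb E}[\mathbf x\mathbf x']\mathbf N'\succeq\mathbf N\mathbf Z'\mathbf Z\mathbf N'$,

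$$\frac1{Q_t}=\|\mathbf v\|^2+\frac{\|\mathbf A'\mathbf v\|^2}t\ge\|\mathbf r\|^2+\|\mathbf z\|^2+\frac{\|\mathbf Z\mathbf N'\mathbf v\|^2}t.$$

Put $\mathbf h=\mathbf Z'\mathbf r$, so that $\mathbf N'\mathbf v=\mathbf h+\sqrt\lambda\,\mathbf z$. Then $\|\mathbf h\|^2=\mathbf r'\mathbf Z\mathbf N'\mathbf v-\sqrt\lambda\,\mathbf h'\mathbf z$, and the Cauchy–Schwarz inequality gives

$$\|\mathbf h\|^4\le\big(t\|\mathbf r\|^2+\lambda\|\mathbf h\|^2\big)\big(\|\mathbf Z\mathbf N'\mathbf v\|^2/t+\|\mathbf z\|^2\big).$$

The vector $\mathbf r-\tilde{\mathbf y}$ is orthogonal to $\tilde{\mathbf y}$. Writing $a$ for its squared norm, we obtain

$$\frac1{Q_t}\ge1+a+\frac{\|\mathbf h\|^4}{\lambda\|\mathbf h\|^2+t(1+a)}.\tag{6}$$

Let $\mathbf w$ witness the separation. Then $\mathbf Z\mathbf w$ is $(\mathbf w'\boldsymbol\delta)\tilde{\mathbf y}$ plus an orthogonal vector of squared norm $\mathbf w'\Sigma\mathbf w$. Hence $\|\mathbf h\|\ge\mathbf r'\mathbf Z\mathbf w\ge\gamma-\sigma\sqrt a$. The right side of (6) increases with $\|\mathbf h\|$, which completes the proof. $\square$

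The last lemma supplies two coordinates shared by all of our examples. It splits the target into a part $\zeta$, which will be hard to represent sparsely, and a part $\chi$, which we give away. From now on,

$$\omega=(\gamma^2+\sigma^2)^{1/3},$$

and when $\omega\le1/10$ we put $\beta=(1-4\omega)^{1/2}$ and $c=(1-6\omega)^{-1/2}$.

**Lemma 4.4.** *Let $\omega\le1/10$, and let $a\ge0$ satisfy $g=\gamma-\sigma\sqrt a>0$. Put*

$$\varphi=\arctan\sqrt a,\qquad s=\frac{g^2}{(1+a)(1-2\omega)}.$$

*Then $s\le\frac54\omega^3$. There are orthonormal random variables $\zeta,\chi$, on a two-point space with rational probabilities, for which the following hold.*

*(i) $1=\zeta\cos\varphi+\chi\sin\varphi$, with $\zeta^2\le1+2\omega$ and $\chi^2\le2/\omega$.*

*(ii) The vector $\mathbf p=(\sqrt s\,\zeta,\omega\chi)$ satisfies $0<\|\mathbf p\|^2\le2\omega+2\omega^3$. For some $\mathbf w_0$ with $\|\mathbf w_0\|^2\le1-\omega$, the variable $\mathbf w_0'\mathbf p$ has mean $\gamma$ and variance $\sigma^2$.*

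*(iii) For $t>0$, the number $q_t=\min_\kappa\{(\cos\varphi-s\kappa)^2+(\lambda s+\beta^4t)\kappa^2\}$ satisfies*

$$\frac1{q_t}-1\le a+\frac{(cg)^4}{\lambda(cg)^2+t(1+a)}.$$

*Proof.* Choose a rational $\theta<1$ slightly larger than $\max(\tan(\varphi/2),\sqrt\omega)$. Let $\xi$ take the values $\theta$ and $-1/\theta$ with probabilities $1/(1+\theta^2)$ and $\theta^2/(1+\theta^2)$. It has mean 0 and variance 1. Hence

$$\zeta=\cos\varphi+\xi\sin\varphi,\qquad\chi=\sin\varphi-\xi\cos\varphi$$

are orthonormal and satisfy the identity in (i). Also $1\le\zeta^2+\chi^2=1+\xi^2\le2/\omega$.

The lower value of $\zeta$ is at least $-1$, because $\sin\varphi\le(1+\cos\varphi)\theta$. The upper value, $\cos\varphi+\theta\sin\varphi$, equals 1 at $\theta=\tan(\varphi/2)$ and is at most $\sqrt{1+\omega}$ at $\theta=\sqrt\omega$. So (i) holds when $\theta$ is close enough to the stated maximum.

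Next, $\gamma-\sigma\xi=c_1\zeta+c_2\chi$, where $c_1=g\cos\varphi$ and $c_1^2+c_2^2=\omega^3$. Thus $s=c_1^2/(1-2\omega)\le\frac54\omega^3$, and (ii) holds with $\mathbf w_0=(\sqrt{1-2\omega},\,c_2/\omega)$.

Finally, minimising the quadratic in (iii) gives

$$\frac1{q_t}-1=a+\frac{(1+a)s^2}{\lambda s+\beta^4t}=a+\frac{g^4}{(1-2\omega)\lambda g^2+(1-2\omega)^2\beta^4t(1+a)}.$$

The claim follows from $1-2\omega\ge(1-2\omega)\beta^2\ge c^{-2}$. $\square$

### 4.2 BOUND FOR THE BEST CHOICE OF CENTRES

Let $\mathbf u$ be a random vector in the unit ball with finitely many values and rational probabilities. It defines a **symmetric sample**: a balanced sample whose positive class is distributed as $\mathbf u$ and whose negative class is distributed as $-\mathbf u$. For such a sample,

$$\bar{\mathbf x}=\mathbf 0,\qquad\boldsymbol\delta=\mathbb E[\mathbf u],\qquad\Sigma=\operatorname{Cov}(\mathbf u),\qquad L(\mathbf w)=\mathbb E[(1-\mathbf w'\mathbf u)^2]+\lambda\|\mathbf w\|^2.$$

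**Theorem 4.5** (main). *Let $k\ge2$, $\lambda\ge0$ and $t=t_k(\lambda)$.*

*(a) On every $(\gamma,\sigma)$-separated sample, Algorithm 1 returns at most $k$ centres with*

$$J_\lambda(\mathbf i)\ge\Phi_{\lambda,t}(\gamma,\sigma).$$

*(b) Suppose that $\omega\le1/10$. For every $\epsilon>0$ there is a symmetric $(\gamma,\sigma)$-separated sample on which every set of at most $k$ centres has*

$$J_\lambda(\mathbf i)\le\Phi_{\lambda,t}(c\gamma,c\sigma)+\epsilon\le\frac{\Phi_{\lambda,t}(\gamma,\sigma)}{(1-6\omega)^2}+\epsilon.$$

*If $\lambda=0$, one may take $\epsilon=0$.*

*Proof.* (a) By (2) and Lemma 4.3, it suffices to prove $q(\mathbf i)\le Q_t$. If $\operatorname{rank}\mathbf A<k$, the selected columns span the range of $\mathbf A$, and this is immediate. Otherwise define

$$V_l(\mathbf A,\mathbf b)=\frac{\sum_{|\mathbf j|=l}\mathrm{vol}^2(\mathbf b,\mathbf A[:,\mathbf j])}{\sum_{|\mathbf j|=l}\mathrm{vol}^2(\mathbf A[:,\mathbf j])}.$$

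By Lemma 4.1, the numerator and denominator of (5) are respectively

$$\sum_{|\mathbf j|=l}\mathrm{vol}^2(\boldsymbol\tau,\mathbf b,\mathbf A[:,\mathbf j])\qquad\text{and}\qquad\sum_{|\mathbf j|=l}\mathrm{vol}^2(\boldsymbol\tau,\mathbf A[:,\mathbf j]).$$

Cancelling $\|\boldsymbol\tau\|^2$ shows that $\rho_i$ is the value of $V_l$ after deflation by $\boldsymbol\tau$. Deflation lowers the rank by exactly one, so this value is well defined.

Summing the two displayed expressions over all columns $\boldsymbol\tau$ gives $l+1$ times the numerator and the denominator of $V_{l+1}(\mathbf A,\mathbf b)$. Hence $\min_i\rho_i\le V_{l+1}(\mathbf A,\mathbf b)$. At termination $V_0=q(\mathbf i)$. For the original $\mathbf A$ and $\mathbf b$, induction and Lemma 4.1 now give

$$q(\mathbf i)\le V_k(\mathbf A,\mathbf b)=\sum_jb_j^2\,\frac{e_k(\nu_{-\{j\}})}{e_k(\nu)}.\tag{7}$$

Let $\tilde{\mathbf K}[i,j]=\sqrt{\pi_i\pi_j}\,\mathbf K[i,j]$, which has trace at most 1. From $\mathbf N'\mathbf N\preceq\hat{\mathbb E}[\mathbf x\mathbf x']+\lambda\mathbf I$ we get $\mathbf A'\mathbf A\preceq\tilde{\mathbf K}^2+\lambda\tilde{\mathbf K}$. By monotonicity of eigenvalues, $\nu_j=s_j(s_j+\lambda)$ for some $s_j\ge0$ with $\sum_js_j\le1$. Applying Lemma 4.2 to $\nu_{-\{j\}}$ yields

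$$e_k(\nu)=e_k(\nu_{-\{j\}})+\nu_je_{k-1}(\nu_{-\{j\}})\ge(1+\nu_j/t)\,e_k(\nu_{-\{j\}}).$$

So the right side of (7) is at most $\sum_jb_j^2/(1+\nu_j/t)=Q_t$.

(b) Apply Lemma 4.4 with a minimiser $a$ for $\Phi_{\lambda,t}(c\gamma,c\sigma)$. For $d\ge k$, let $\mathbf v_0,\dots,\mathbf v_d\in\mathbb R^d$ be unit vectors with pairwise inner products $-1/d$. Let $\mathbf v$ be uniform on them and independent of $(\zeta,\chi)$, so that $\mathbb E[\mathbf v]=\mathbf 0$ and $\mathbb E[\mathbf v\mathbf v']=\mathbf I/d$. Take the symmetric sample defined by

$$\mathbf u=(\sqrt s\,\zeta,\ \omega\chi,\ \beta\zeta\mathbf v).$$

We have $\|\mathbf u\|^2\le2\omega+2\omega^3+(1-4\omega)(1+2\omega)\le1$. The vector $(\mathbf w_0,\mathbf 0)$ witnesses the separation.

A combination of at most $k$ examples has the form $\mathbf w=(\sqrt s\,\kappa,w_2,\beta\mathbf z)$, where $\mathbf z=\sum_j\alpha_j\mathbf v_j$, $\kappa=\sum_j\alpha_j$, and at most $k$ of the $\alpha_j$ are non-zero. As $\|\boldsymbol\alpha\|^2\ge\kappa^2/k$,

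$$\|\mathbf z\|^2=\Big(1+\frac1d\Big)\|\boldsymbol\alpha\|^2-\frac{\kappa^2}d\ge\frac{d-k+1}{kd}\,\kappa^2.\tag{8}$$

The three terms of

$$1-\mathbf w'\mathbf u=(\cos\varphi-s\kappa)\zeta+(\sin\varphi-\omega w_2)\chi-\beta^2\zeta\,\mathbf z'\mathbf v$$

are orthogonal. Therefore

$$\begin{aligned}L(\mathbf w)&\ge(\cos\varphi-s\kappa)^2+\lambda s\kappa^2+(\beta^4/d+\lambda\beta^2)\|\mathbf z\|^2\\&\ge(\cos\varphi-s\kappa)^2+(\lambda s+\beta^4t_{k,d})\kappa^2.\end{aligned}$$

Use (2) and Lemma 4.4(iii), choosing $d$ so that $t_{k,d}$ is close enough to $t$. This gives the first inequality. When $\lambda=0$, the choice $d=2k-2$ has $t_{k,d}=t$. The second inequality holds because replacing $g$ by $cg$ multiplies the objective in (3) by at most $c^4$. $\square$

The quantity $V_k$ is the mean of $q(\mathbf i)$ when $\mathbf i$ is drawn with probability proportional to $\mathrm{vol}^2(\mathbf A[:,\mathbf i])$. On a balanced sample $\mathbf A$ does not depend on the labels. So this label-blind random choice already attains, in expectation, the asymptotically optimal worst-case value of $q$.

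We now specialise the theorem to the unregularised criterion.

**Corollary 4.6.** *Let $\lambda=0$ and $0<T<J:=\gamma^2/\sigma^2\le\infty$, and define $k_*$ by (1). If $k\ge k_*+1$, Algorithm 1 reaches Fisher ratio $T$ on every $(\gamma,\sigma)$-separated sample. If $\omega\le1/10$ and $2\le k\le(1-6\omega)k_*$, there is such a sample on which no $k$ centres reach $T$. Furthermore:*

*(i) If $\sigma=0$, then $k_*=\sqrt T/(2\gamma^2)$ for $T\le1$, and $k_*=(1+T)/(4\gamma^2)$ for $T\ge1$.*

*(ii) If $J<\infty$ is fixed and $T=(1-\epsilon)J$, then as $\epsilon\to0$,*

$$\gamma^2k_*\sim\sqrt{J(1+J)}\,\Big(\frac3{4\epsilon}\Big)^{3/2}.$$

*Proof.* Rearranging (3) gives

$$\Phi_{0,t}(\gamma,\sigma)\ge T\iff1/t\ge4k_*^2.\tag{9}$$

Replacing $(\gamma,\sigma)$ by $(c\gamma,c\sigma)$ multiplies $k_*$ by $1-6\omega$. The first two claims now follow from Theorem 4.5 with $1/t=4k(k-1)$.

For (i), the maximum in (1) occurs at $a=\max(0,(T-1)/2)$. For (ii), put $h=1-\sqrt{a/J}$. Then $\gamma^2k_*$ is the maximum of

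$$\frac{\sqrt{J(1+a)(2h-\epsilon-h^2)}}{2h^2}.$$

Replacing $a$ by $J$ and dropping $-h^2$ gives an upper bound. This bound is largest at $h=2\epsilon/3$, where it equals the stated expression. The same $h$ gives a matching lower bound as $\epsilon\to0$. $\square$

In some cases the count is exact. Let $\sigma=0$, $T=1$ and $\gamma^2=1/(2n)$ for an integer $n\ge2$. Then $n+1$ centres suffice. For $\mathbf u=(\gamma,\sqrt{1-\gamma^2}\,\mathbf v)$ with $d=2n-2$, inequality (8) limits the ratio of any $n$ centres to $4n(n-1)/(2n-1)^2<1$.

The theorem also limits error bounds based on two moments. Let $\sigma_\pm^2$ be the projected class variances, and let $\gamma_\pm$ be the distances of the projected means from a threshold between them. Diethe et al. [2009], following Lanckriet et al. [2003], bound the error by estimating

$$\max_\pm\frac{\sigma_\pm^2}{\sigma_\pm^2+\gamma_\pm^2}.$$

Regard the sample of Theorem 4.5(b), with $\lambda=0$, as the data distribution. Then $\sigma_+=\sigma_-$ and $\min_\pm\gamma_\pm\le|\mathbf w'\boldsymbol\delta|$. The displayed quantity is thus at least $1/(1+\Phi_{0,t}(c\gamma,c\sigma))$ for every discriminant with $k$ centres, at every training set size.

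## 5 EXAMPLES

### 5.1 THE GAUSSIAN KERNEL

The experiments of Diethe et al. [2009] use the Gaussian kernel. With enough regularisation, this kernel already realises the worst case. The example consists of four clusters with high dimensional noise.

**Proposition 5.1.** *Let $k\ge2$, $\lambda\ge1/(k-1)$ and $\omega\le1/10$. For every $\epsilon>0$, the inequalities of Theorem 4.5(b) hold on some balanced $(\gamma,\sigma)$-separated sample with Gaussian kernel matrix $\mathbf K[i,j]=\exp(-\|\boldsymbol\xi_i-\boldsymbol\xi_j\|^2)$.*

*Proof.* Here $t=\lambda/k$. Apply Lemma 4.4 with a minimiser $a$ for $\Phi_{\lambda,t}(c\gamma,c\sigma)$. Call the two points of its probability space *types*, and let $\mathbf p^{(1)},\mathbf p^{(2)}$ be the values of $\mathbf p$. Choose unit vectors $\mathbf z^{(1)},\mathbf z^{(2)}\in\mathbb R^2$ with

$$\frac{\sinh(2\langle\mathbf z^{(1)},\mathbf z^{(2)}\rangle)}{\sinh2}=\frac{\langle\mathbf p^{(1)},\mathbf p^{(2)}\rangle}{\|\mathbf p^{(1)}\|\,\|\mathbf p^{(2)}\|}.$$

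Take a balanced sample of size $m$ in which each class contains the types in the given proportions. Write $\mathbf p_i,\mathbf z_i,\zeta_i$ for the values belonging to example $i$. Define $\eta_i>0$ by $\eta_i^2=e^2\|\mathbf p_i\|^2/\sinh2\le5\omega$, and take the inputs

$$\boldsymbol\xi_i=\big(y_i\mathbf z_i,\ \sqrt{\ln(1/\eta_i)}\,\mathbf e_i\big)\in\mathbb R^{2+m}.$$

Expanding the exponential gives

$$\mathbf K[i,j]=y_iy_j\,\mathbf p_i'\mathbf p_j+\eta_i\eta_je^{-2}\cosh(2\mathbf z_i'\mathbf z_j)+(1-\eta_i^2)\mathbb 1[i=j].$$

The middle term is positive semidefinite and depends only on the types. We may therefore represent the feature vectors as

$$\mathbf x_i=\big(y_i\mathbf p_i,\ \mathbf o_i,\ \sqrt{1-\eta_i^2}\,\mathbf e_i\big),$$

where $\mathbf o_i$ depends only on the type. The vector $(\mathbf w_0,\mathbf 0,\mathbf 0)$, projected onto their span, witnesses the separation.

Let $\mathbf w=\sum_{i\in\mathbf i}\alpha_i\mathbf x_i$ minimise $L$ for a set with $|\mathbf i|\le k$. Since $L(\mathbf w)\le L(\mathbf 0)=1$, we have $\|\mathbf w\|^2\le1/\lambda$. The first coordinate of $\mathbf w$ is $\sqrt s\,\kappa$, where $\kappa=\sum_i\alpha_iy_i\zeta_i$ satisfies $\kappa^2\le k(1+2\omega)\|\boldsymbol\alpha\|^2$. Using $(1-5\omega)/(1+2\omega)\ge\beta^4$, we get

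$$\|\mathbf w\|^2\ge s\kappa^2+(1-5\omega)\|\boldsymbol\alpha\|^2\ge(s+\beta^4/k)\kappa^2.$$

Now take the $\hat{\mathbb E}$ inner product of the residual $y-\mathbf w'(\mathbf x-\bar{\mathbf x})$ with the unit-norm function $y\zeta$. Constants and the middle block contribute zero. The last block contributes at most $\|\mathbf w\|/\sqrt m$ in absolute value. What remains is $\cos\varphi-s\kappa$, and $|s\kappa|\le\sqrt{s/\lambda}$. Hence

$$L(\mathbf w)\ge(\cos\varphi-s\kappa)^2+(\lambda s+\beta^4t)\kappa^2-o(1)$$

as $m\to\infty$, uniformly in $\mathbf i$. Equation (2) and Lemma 4.4(iii) complete the proof. $\square$

### 5.2 MATCHING PURSUIT KERNEL FISHER DISCRIMINANT ANALYSIS

On a balanced sample, MPKFDA selects a non-zero column $\boldsymbol\tau$ of the deflated kernel matrix that maximises

$$\frac{(\mathbf y'\boldsymbol\tau)^2}{\boldsymbol\tau'\mathbf B\boldsymbol\tau},\qquad\mathbf B=\mathbf I-\frac{\mathbf 1\mathbf 1'+\mathbf y\mathbf y'}m.$$

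It deflates as in Algorithm 1, and finally trains the discriminant in the span of the selected examples.

If $\bar{\mathbf x}=\mathbf 0$, every column is orthogonal to $\mathbf 1$. With $\lambda=0$ we can then identify $\mathbf A$ with $\mathbf K/m$ and $\mathbf b$ with $\mathbf y/\sqrt m$. The score is an increasing function of the *gain* $|\mathbf b'\boldsymbol\tau|/\|\boldsymbol\tau\|$, whose square is the decrease in $q$.

MPKFDA obeys the law (3), but with $t$ of order $1/k$ in place of $1/k^2$. Part (a) below combines Lemma 4.3 with the argument of Barron et al. [2008]. Part (b) uses a nuisance coordinate in the manner of Srebro [2007]. Misleading columns of a different kind were used against stepwise regression by Foster et al. [2015].

**Proposition 5.2.** *Let $\mathbf i$ be the output of $k$ steps of MPKFDA, with ties broken arbitrarily.*

*(a) On every balanced $(\gamma,\sigma)$-separated sample with $\bar{\mathbf x}=\mathbf 0$, we have $J_0(\mathbf i)\ge\Phi_{0,4/k}(\gamma,\sigma)$.*

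*(b) If $\omega\le1/10$, there is such a sample on which $J_0(\mathbf i)<\Phi_{0,1/(10k)}(\gamma,\sigma)$, although four centres give a ratio of at least $\gamma^2/\sigma^2$.*

*Consequently, $k\ge16k_*^2$ steps guarantee ratio $T$ on these samples. If $\omega\le1/10$, then $k<0.4k_*^2$ steps do not.*

*Proof.* (a) Let $\mathbf r_j$ be the residual of $\mathbf b$ after $j$ steps. Fix $\boldsymbol\alpha$ and put $E_j=\|\mathbf r_j\|^2-\|\mathbf b-\mathbf A\boldsymbol\alpha\|^2$. From

$$\|\mathbf r_j\|^2=\mathbf r_j'\mathbf A\boldsymbol\alpha+\mathbf r_j'(\mathbf b-\mathbf A\boldsymbol\alpha)$$

we obtain $E_j\le2\|\boldsymbol\alpha\|\,\|\mathbf A'\mathbf r_j\|$.

The inner products of the deflated columns with $\mathbf b$ are the entries of $\mathbf A'\mathbf r_j$, and their squared norms sum to at most $\|\mathbf A\|_F^2\le1$. The largest gain is therefore at least $\|\mathbf A'\mathbf r_j\|$. While $E_j>0$, it follows that $E_{j+1}\le E_j-E_j^2/(4\|\boldsymbol\alpha\|^2)$.

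If $E_k>0$, then $1/E_j$ has increased by at least $1/(4\|\boldsymbol\alpha\|^2)$ at each step. So in every case $E_k\le4\|\boldsymbol\alpha\|^2/k$. Thus $q(\mathbf i)\le Q_{4/k}$, and Lemma 4.3 applies.

(b) *The sample.* Apply Lemma 4.4 with a minimiser $a$ for $\Phi_{0,1/(10k)}(\gamma,\sigma)$. Choose a rational $\Delta\in[5s^2,6s^2]$ and put $P_l=1/(1+l\Delta)$. Let $C\in\{1,\dots,k+1\}$ satisfy $\Pr(C>l)=P_l$ for $0\le l\le k$. Let $\psi$ be a uniform sign, with $C$, $\psi$ and $(\zeta,\chi)$ independent. For a small $\eta>0$, the *regular* points are

$$\big(\sqrt s\,\zeta,\ \omega\chi,\ \eta\zeta\mathbb 1[C=1],\dots,\eta\zeta\mathbb 1[C=k],\ \beta\psi,\ 0\big)\in\mathbb R^{k+4}.$$

Put $\mathbf w=(\mathbf w_0,0,\dots,0,2\gamma)$, so that $\|\mathbf w\|^2\le1-\omega+4\omega^3\le1$. The *decoys* are

$$\eta\mathbf e_j+\frac{\gamma-\eta w_j}{2\gamma}\,\mathbf e_{k+4},\qquad j=2,\dots,k+2.$$

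Let $\mathbf u$ equal each decoy with a small rational probability $\varrho$, and be a regular point otherwise. Take the symmetric sample defined by $\mathbf u$.

For small $\eta$ all points lie in the unit ball. Each decoy has inner product $\gamma$ with $\mathbf w$, so $\mathbf w$ witnesses the separation. Three suitable regular points with $C=k+1$ span $\mathbf e_1,\mathbf e_2,\mathbf e_{k+3}$. Together with the decoy $j=2$, their span contains $\mathbf w$, which proves the claim about four centres.

*The greedy choices.* We identify kernel columns with functions of $\mathbf u$, and the target with the function 1. First compute inner products at $\varrho=0$. The decoy columns are then multiples of the orthogonal functions $\chi$ and $\zeta\mathbb 1[C=l]$, for $1\le l\le k$. Call the latter *cell decoys*. The gains are respectively $\sin\varphi$ and

$$G_l=\cos\varphi\,\sqrt{P_{l-1}-P_l}.$$

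The numbers $G_l$ are positive and strictly decreasing. Since $P_l-P_{l+1}\ge\Delta P_l^2/(1+\Delta)$ and $s\le1/800$, we have $G_{l+1}\ge2.2\,sP_l\cos\varphi$.

Suppose that the selected points are the first $l<k$ cell decoys, possibly together with the $\chi$ decoy. The residual is

$$\zeta\,\mathbb 1[C>l]\cos\varphi+G\chi,$$

where $G=0$ if the $\chi$ decoy has been selected and $G=\sin\varphi$ otherwise. A regular point with values $\zeta_0,\chi_0,\psi_0$ has the column

$$s\zeta_0\zeta+\omega^2\chi_0\chi+\beta^2\psi_0\psi+O(\eta^2).$$

The function $\psi$ is orthogonal to the other terms and to every decoy column. The deflated column therefore has norm at least $\beta^2\ge0.6$. As $|\zeta_0|\le1.1$ and $\omega^2|\chi_0|\le0.05$, its gain is at most

$$\frac{1.1\,sP_l\cos\varphi+0.05\,G}{0.6}+O(\eta^2)\le\frac{11}{12}\max(G_{l+1},G)+O(\eta^2).$$

Fix $\eta$ so small that this is strictly less than $\max(G_{l+1},G)$ in each of these finitely many states. The next selection is then either cell decoy $l+1$ or the $\chi$ decoy. After $k$ steps we have $q(\mathbf i)\ge P_k\cos^2\varphi$, and so

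$$J_0(\mathbf i)\le a+(1+a)k\Delta\le a+\frac{6kg^4}{(1-2\omega)^2(1+a)}<a+\frac{10kg^4}{1+a}=\Phi_{0,1/(10k)}(\gamma,\sigma).$$

*Positive decoy mass.* Copies and negatives of selected decoys deflate exactly to zero. In each state above, the selected columns are linearly independent at $\varrho=0$, and all other candidates have non-zero deflated norm there. Their gains, and $q$, are therefore continuous at $\varrho=0$. The strict inequalities persist for small $\varrho>0$, which proves (b).

The final statement follows from (9). $\square$

As an illustration, take $\gamma=0.01$, $\sigma=0$ and $T=1$. Exactly 5001 centres are needed in the worst case, and Algorithm 1 finds them. MPKFDA can require ten million.

## 6 CONCLUSIONS

We have determined the worst-case Fisher ratio of the best $k$ centres, for every $k\ge2$ and every ridge parameter, up to a factor that tends to 1 as $\gamma,\sigma\to0$. A new selection rule brings the select-and-deflate scheme of MPKFDA to this limit. On balanced, centred data the original rule needs quadratically more centres in the worst case.

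The examples restrict the Fisher ratio and the error bounds built from two moments. They do not give lower bounds on the misclassification rate itself. We leave open the general law when $\gamma$ and $\sigma$ are not small, the law for the Gaussian kernel when $\lambda<1/(k-1)$, and the exact constant for MPKFDA.
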